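# The Exact Regret Cost of a Fixed Number of Bits in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that gathers its rewards from memoryless remote agents has to work with quantized feedback. Hanna, Yang and Fragouli showed that a variable-length code with about 3.4 bits per reward on average preserves the regret bound of any bandit algorithm up to a factor of 1.5. We determine the best possible factor for every fixed message length. If each agent sends one of $M$ symbols, the factor is $\kappa_M$, where $\kappa_M^2$ is the least worst-case second moment of an unbiased $M$-level quantizer on standard subgaussian inputs. Our scheme, SimBan, comes arbitrarily close to this factor on top of any algorithm, for finite-armed and linear contextual bandits, with an additive cost polylogarithmic in the horizon. The factor is below 1.65 with one bit, 1.15 with two bits and 1.04 with three bits. It equals $1+(\sqrt3\pi/4+o(1))4^{-b}$ with $b$ bits. A matching lower bound, valid for all protocols, shows that the ratio of quantized to unquantized minimax regret converges to $\kappa_M$.

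## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly selects an arm and receives a noisy reward. Its regret is the reward it loses by not knowing the best arm [2]. When the rewards are observed by small wireless devices, each one must be compressed by an agent that has no record of earlier rounds.

Hanna, Yang and Fragouli [1] proposed a quantizer, QuBan, that works on top of any MAB algorithm with subgaussian rewards. It multiplies the algorithm's regret bound by 1.5 and uses $3.4+o(1)$ bits per reward on average. Individual messages can be arbitrarily long. They also gave a lower bound of 2.2 bits for schemes whose error on each reward is small in the subgaussian sense. This leaves a basic question open: *if every message has exactly $b$ bits, by what factor must the regret grow?*

We answer it for every alphabet size $M\ge2$, and hence for every $b=\log_2M$.

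- **Upper bound (Theorem 1).** From $M$-symbol messages, the learner can supply any algorithm with rewards that are nearly indistinguishable from Gaussian ones. These have the true means and a noise level inflated by $\kappa_M+\epsilon$. The extra regret is polylogarithmic in the horizon.
- **Lower bound (Theorem 2).** Every $M$-symbol protocol can be turned into an algorithm for Gaussian bandits, and so no factor below $\kappa_M$ is possible. No condition is placed on the quantization error.
- **The constant (Proposition 2).** A closed-form quantizer gives $\kappa_4<1.15$. Two bits in every round therefore give a better leading term than the guarantee of [1] for 3.4 bits on average.

QuBan has no additive regret term. For regimes where that matters, Proposition 1 keeps its regret guarantee unchanged and lowers 3.4 to 1.26.

**Related Work.** We know of no earlier result that identifies the optimal factor, even for one bit.

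*Bandits with limited communication.* One bit suffices for UCB with bounded rewards [1], [3]. Mitra et al. [4] use $O(d)$ bits per round in linear bandits, with an agent that maintains an estimate. Mayekar et al. [5] consider memoryless agents on a Gaussian channel. Lau et al. [6] show that one bit per batch gives the minimax regret of linear bandits up to logarithmic factors, using phased elimination on a fixed action set. Luong et al. [7] treat best-arm identification with one bit. The results in [3]–[7] concern particular algorithms and orders of growth.

*Mean estimation and unbiased quantization.* We locate each mean coarsely and then quantize around it, as in [1], [5], [8]. Sharp one-bit constants for known location families appear in [9]. Subtractive dithering is classical [10], and optimized unbiased quantizers are studied in [11], [12]. The randomly shifted compander in Appendix A, and its high-rate analysis for subgaussian inputs, appear in Feng et al. [13]. The duality argument in Appendix B follows Elfving's theorem on optimal design [14].

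*Reductions between statistical models.* Lou, Bresler and Pananjady [15], [16] construct a signed kernel between two models and then correct it to a Markov kernel. Both of our reductions follow that strategy, with a kernel based on the Poisson product estimator of an exponential [17]. Asymptotic Gaussian approximations of unquantized bandits appear in [18]. Our linear scheme also uses Gaussian sample splitting [19] and the removal of high-leverage points [20].

**Paper Organization.** Section II gives the model and Section III a simple variable-length scheme. Section IV describes SimBan, Section V states the main results, and Section VI evaluates the constants. The remaining proofs are in the appendices.

## II. Model and Notation

**MAB Framework.** In rounds $t=1,\dots,n$, with $n\ge2$, the learner chooses $A_t\in\mathcal A_t$. Given $A_t$, the reward $r_t$ is independent of the past, has mean $\mu_{A_t}$, and is $\sigma^2$-subgaussian:
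$$\mathbb E[e^{\lambda(r_t-\mu_{A_t})}\mid A_t]\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R.$$
The learner knows $n$ and $\sigma$. Its expected regret is $R_n=\mathbb E\sum_t(\max_{a\in\mathcal A_t}\mu_a-\mu_{A_t})$. We consider two settings.

- *$k$ arms.* The means $\mu_1,\dots,\mu_k$ are arbitrary real numbers, and $\Delta_i=\max_j\mu_j-\mu_i$.
- *Linear.* Here $\mu_a=\langle\theta,a\rangle$ with $\|\theta\|\le D\sigma$ and $D$ known. The sets $\mathcal A_t$ are compact subsets of the unit ball of $\mathbb R^d$, fixed in advance and revealed one at a time.

**System Setup.** As in [1], the agents have no memory and the downlink is free. In an *$M$-symbol protocol*, the learner broadcasts an action and an encoder in each round, both depending on its past observations and its own randomness. The agent applies the encoder, possibly with private randomness, to the current reward and returns one of $M$ symbols.

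**Quantization.** An *$M$-level quantizer* is a random function $Q$ each of whose realizations takes at most $M$ real values. It is *unbiased* if $\mathbb EQ(x)=x$ for every $x$ in its domain. Let $\mathcal P$ be the set of centered 1-subgaussian laws, and define
$$\kappa_M^2=\inf_Q\ \sup_{P\in\mathcal P}\ \mathbb E\,Q(X)^2. \tag{1}$$
The infimum is over unbiased $M$-level quantizers on $\mathbb R$, and $X\sim P$ is independent of $Q$. Jensen's inequality gives $\kappa_M\ge1$.

**Performance Metric.** Let $R^G_n(\Lambda,s)$ be the regret of an algorithm $\Lambda$ that observes unquantized rewards $N(\mu_a,s^2)$ with the true means. In the linear setting we take the worst case over rules that choose each action set from $\mathcal A_1,\dots,\mathcal A_n$ based on the past actions. This makes no difference for a fixed action set, and the standard LinUCB bound allows such rules [21].

Logarithms are natural. Constants $C,c>0$ may change from line to line.

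## III. A Warm-Up with Variable-Length Codes

The bit counts in [1] rest on the inequality $\mathbb EB_t\le3.4+C\,\mathbb E|\mu_{A_t}-\hat\mu(t)|/\sigma$. Here $B_t$ is the message length and $\hat\mu(t)$ is a center broadcast by the learner. Subtractive dithering already improves this.

**Proposition 1.** *There is a prefix-free scheme whose decoded reward is $r_t$ plus independent centered noise and is $(1.5\sigma)^2$-subgaussian. For any choice of center, it satisfies*
$$\mathbb EB_t\le1.26+0.52\,\mathbb E|\mu_{A_t}-\hat\mu(t)|/\sigma .$$

*Proof.* Take $\sigma=1$ and $q=\sqrt{15}$. The learner broadcasts a uniformly shifted lattice of spacing $q$, and the decoded reward is the lattice point nearest to $r_t$. The error $\xi$ is uniform on $[-q/2,q/2]$ and independent of $r_t$ and the past. It is $q^2/12$-subgaussian, and $1+q^2/12=1.5^2$.

The agent sends, in unary, the rank of this point by distance from $\hat\mu(t)$. With $x=r_t-\hat\mu(t)$, the rank is almost surely $1+\lfloor2|x+\xi|/q\rfloor$. Its mean over $\xi$ is $1+f(x)$, where
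$$f(x)=\max\{|x|/q,\ 2|x|/q-1/2\}\le(1+x^2)/(2q).$$
Since $f$ is $2/q$-Lipschitz, $\mathbb EB_t\le1+1/q+(2/q)\mathbb E|\mu_{A_t}-\hat\mu(t)|$. ∎

This scheme still describes outliers with long messages. With a fixed alphabet, an outlier must instead be represented by a rare, very large reconstruction value, and the decoded reward need not be subgaussian. We will control only its variance, and let the learner repair the rest of its distribution.

## IV. SimBan: Simulating Gaussian Rewards from $M$ Symbols

In this section and the appendices we normalize $\sigma=1$.

### A. SimBan Components

The first component is a nearly optimal quantizer with controlled tails. Part (b) below is its dual, which supplies the hard instances for the lower bound.

**Lemma 1.** *Fix $M\ge2$ and $\eta\in(0,1)$.*

*(a) There are an unbiased $M$-level quantizer $Q$ and constants $C,e_0>0$ such that $|Q(x)|\le C(1+x^2)$ for all $x$, and $\mathbb EQ(X+x)^2\le\kappa_M^2+\eta$ whenever $X\sim P\in\mathcal P$ and $|x|\le e_0$.*

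*(b) There are a finitely supported $P\in\mathcal P$ and a function $h$ with $\mathbb E_Ph=0$ and $\kappa_0:=\mathbb E_P[Xh(X)]\ge\kappa_M-\eta$, such that*
$$\mathbb E_P\big[\mathbb E_P[h\mid\Pi]^2\big]\le1$$
*for every partition $\Pi$ of the support into at most $M$ cells. For all sufficiently small $|\tau|$, $P_\tau=(1+\tau h)P$ is a 1-subgaussian law with mean $\kappa_0\tau$.*

To *play an action with center $c$*, the learner broadcasts $c$ and a fresh realization of this $Q$. The agent returns the index of the value $Q(r_t-c)$, and the learner forms $Y=c+Q(r_t-c)$. Then $\mathbb EY=\mu_{A_t}$. If $|c-\mu_{A_t}|$ is bounded by a constant, so is the subexponential norm of $Y-\mu_{A_t}$. If $|c-\mu_{A_t}|\le e_0$, then $\operatorname{Var}Y\le\kappa_M^2+\eta$.

The second component turns a block of such values into one Gaussian observation.

**Lemma 2.** *Let $\eta\in(0,1)$, $\delta\in(0,1/2)$, $K\ge1$, and*
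$$m\ge C_\eta K^2\log^2(m/\delta)\,(d+\log(1/\delta))^3 .$$
*There is a randomized map, called the converter and depending only on $(\eta,m,d)$, with the following property. Let $U_1,\dots,U_m\in\mathbb R^d$ be independent with common mean $\vartheta$, covariances at most $I$, and $\mathbb Ee^{\|U_j-\vartheta\|/K}\le2$. Then the law of the output is within $\delta$ of $N(\vartheta,(1+\eta)I/m)$ in total variation.*

### B. Learner Operation

Given $\epsilon>0$, put $s=\kappa_M+\epsilon$. Choose $\eta\in(0,1)$ so small that
$$v:=s^2/(1+\eta)^3\ge\kappa_M^2+\eta .$$
Both algorithms below stop after $n$ actual rounds.

**Algorithm 1 ($k$ arms).** Let $m=\lceil C\log^5n\rceil$, and keep an initially empty queue for each arm. When $\Lambda$ requests arm $i$:

1. On the first such request, find a center $c_i$ by the search in Appendix D.
2. If the queue of arm $i$ is empty, play the arm $m$ times with center $c_i$. Apply the converter to the values $\sqrt{1+\eta}\,Y_j/s$, and multiply its output by $s/\sqrt{1+\eta}$ to obtain $\bar Z$. Draw independent standard normals $W_1,\dots,W_m$ with average $\bar W$, and enqueue the $m$ values $\bar Z+s(W_j-\bar W)$.
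3. Remove the first value from the queue and give it to $\Lambda$.

With changing action sets, an action may never be available twice. We therefore replace the queues by a single reserve. Call a vector with law $N(H\theta,s^2H)$ a *statistic of weight $H$*. Independent statistics can be added, and single rewards can be split off from them.

**Algorithm 2 (linear).** The parameters $\lambda_0,\beta,B,K_0$ are set in Appendix E. Start with an empty pool of records, $V=\lambda_0I$, $H=(1+\eta)V$, and $\xi=\xi_{\rm tot}\sim N(0,s^2H)$. In round $t$:

1. *Explore.* If some $a\in\mathcal A_t$ has $a^\top V^{-1}a>\beta$, select one by a fixed rule and play it with center 0. Add $(a/K_0,Y/K_0)$ to the pool. Do not call $\Lambda$.
2. *Serve.* Otherwise, show $\mathcal A_t$ to $\Lambda$ and play its choice $a$ with center $a^\top V^{-1}\xi_{\rm tot}/(1+\eta)$. Add $(a,Y)$ to the pool. With a fresh $W\sim N(0,1)$, give $\Lambda$ the reward
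$$Z=a^\top H^{-1}\xi+s\sqrt{1-a^\top H^{-1}a}\;W, \tag{2}$$
and replace $(\xi,H)$ by $(\xi-aZ,\ H-aa^\top)$.
3. *Deposit.* If the pool now holds $2B$ records $(x,y)$, take out a subset $J$ and convert it into a statistic of weight $(1+\eta)V_J$, where $V_J=\lambda_0I+\sum_Jxx^\top$ (see Appendix E). Add this statistic to $\xi$ and to $\xi_{\rm tot}$, add its weight to $H$, and add $V_J$ to $V$.

## V. Main Results

We begin with the size of the constant. Let $D_M$ be the least mean squared error of an $M$-level quantizer for $N(0,1)$, with no unbiasedness requirement.

**Proposition 2.** *For $M\ge2$, $\psi=\pi/M$ and every $a>0$,*
$$\frac1{1-D_M}\le\kappa_M^2\le\frac1{a^2}\left(\frac{2\psi\,(e^{a^2/2}-\cos\psi)}{\sin\psi}-\psi^2\right). \tag{3}$$
*Moreover, $\kappa_M^2=1+(\sqrt3\pi/2+o(1))M^{-2}$ as $M\to\infty$.*

The next theorem compares SimBan with $\Lambda$ on each instance. It is proved in Appendices D and E.

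**Theorem 1.** *Fix $M\ge2$ and $\epsilon>0$, and let $s=(\kappa_M+\epsilon)\sigma$. For every algorithm $\Lambda$, SimBan is an $M$-symbol protocol with the following guarantees.*

1. *With $k$ arms, for a constant $C=C(M,\epsilon)$,*
$$R_n\le R_n^G(\Lambda,s)+C\sum_{i=1}^k\Delta_i\Big(\log^5n+\log n\,\log(2+|\mu_i|/\sigma)\Big).$$
2. *In the linear setting, for a constant $C=C(M,\epsilon,D)$,*
$$R_n\le R_n^G(\Lambda,s)+C\sigma d^6\log^8n .$$

**Remark 1.** Suppose, as in [1], that $\Lambda$ has regret at most $R_n^U$ on $\sigma^2$-subgaussian instances. Dividing the simulated rewards by $\kappa_M+\epsilon$ before passing them to $\Lambda$ bounds the leading term by $(\kappa_M+\epsilon)R_n^U$. In fact $\Lambda$ needs its guarantee only for Gaussian noise.

### A. Lower Bound

Consider $k$-armed instances with means in $[0,\sigma]$. Let $\mathsf R_M$ be the minimax regret of $M$-symbol protocols over $\sigma^2$-subgaussian instances, and let $\mathsf R_\infty$ be the same quantity without quantization. Let $\mathsf R_G$ be the unquantized minimax regret for Gaussian rewards of variance $\sigma^2$.

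**Theorem 2.** *For every $M\ge2$ and $\epsilon\in(0,1)$ there is a constant $C$ such that, for all $n\ge k\ge2$,*
$$(\kappa_M-\epsilon)\mathsf R_G-C\sigma k\log^4n\ \le\ \mathsf R_M\ \le\ (\kappa_M+\epsilon)\mathsf R_G+C\sigma k\log^5n. \tag{4}$$
*Consequently, if $n\to\infty$ with $2\le k=o(n/\log^{10}n)$, then*
$$\mathsf R_M/\mathsf R_\infty\to\kappa_M .$$

In particular, $\kappa_M$ cannot be replaced by a smaller constant in Theorem 1. The proof, in Appendix F, runs the simulation in the opposite direction: it generates the agents' messages from Gaussian rewards.

**Remark 2.** The 2.2-bit bound of [1] assumes that the error on each reward is $(\sigma/2)^2$-subgaussian. Our schemes do not satisfy that assumption, so there is no conflict.

### B. Application to MOSS and LinUCB

Combining Theorem 1 with the known bounds for MOSS [2, Theorem 9.1] and LinUCB [21] gives the following.

**Corollary 1.** *With exactly one bit per reward, SimBan on top of MOSS has regret $O(\sigma\sqrt{kn})$ plus the additive term in part 1 of Theorem 1. On top of LinUCB, with changing action sets and fixed $D$, it has regret $O(\sigma d\sqrt n\log n+\sigma d^6\log^8n)$.*

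## VI. Numerical Evaluation

The table evaluates (3), using the values of $D_M$ from [22]. No simulation is involved.

| Message | Choice of $a^2$ | Lower bound on $\kappa_M$ | Upper bound on $\kappa_M$ |
|---|---|---|---|
| 1 bit | 1 | 1.253 | 1.647 |
| 3 symbols | 1/2 | 1.111 | 1.265 |
| 2 bits | 1/3 | 1.064 | 1.145 |
| 3 bits | 1/12 | 1.017 | 1.036 |

Three symbols already give a factor below 1.5. The one-bit quantizer in the first row is especially simple. Draw a threshold $T$ with density $1/(\pi\cosh t)$, and output $\frac\pi2e^{T}$ if $x>T$ and $-\frac\pi2e^{-T}$ otherwise.

## VII. Conclusion and Future Work

The leading-order cost of a fixed message alphabet in bandits is the value of the scalar problem (1). We have bounded this value and found its asymptotics, but we have no closed form for it. The additive terms in Theorem 1 are not optimized, and they dominate when the regret of $\Lambda$ is logarithmic. Proposition 1 covers that regime. Reducing these terms, and finding the exact trade-off under an average-length constraint, remain open.

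## Appendix A. Proof of Proposition 2

**Lower bound.** Let $X\sim N(0,1)$. Every partition $\Pi$ into at most $M$ cells has $\mathbb E[\mathbb E[X|\Pi]^2]\le1-D_M$. Apply this to the level sets of each realization of an unbiased $Q$. By Cauchy–Schwarz,
$$1=\mathbb E[XQ(X)]\le\sqrt{(1-D_M)\,\mathbb EQ(X)^2}.$$
The classical limit $M^2D_M\to\sqrt3\pi/2$ [23, Theorem 6.2] then gives the lower half of the asymptotic formula.

**A general construction.** Let $y$ be continuous and increasing on an open interval of length $M\psi$. Given $x$, choose a window $[\alpha,\alpha+\psi)$ in this interval on which the average of $y$ is $x$. A uniformly shifted lattice of spacing $\psi$ has exactly one point $W$ in the window, and $W$ is uniform there. The lattice has at most $M$ points in the whole interval. Hence $Q(x)=y(W)$ has at most $M$ levels and is unbiased wherever the window exists.

**Upper bound in (3).** Take $y(w)=(\psi/a)\tan w$ on $(-\pi/2,\pi/2)$. The window condition reads $\cos\alpha/\cos(\alpha+\psi)=e^{ax}$. For every real $x$ it has a solution $\alpha\in(-\pi/2,\pi/2-\psi)$, given by
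$$\tan\alpha=\frac{\cos\psi-e^{-ax}}{\sin\psi},\qquad\tan(\alpha+\psi)=\frac{e^{ax}-\cos\psi}{\sin\psi}. \tag{5}$$
Integrating $\tan^2$ over the window gives
$$\mathbb EQ(x)^2=\frac1{a^2}\left(\frac{2\psi(\cosh ax-\cos\psi)}{\sin\psi}-\psi^2\right).$$
Now use $\mathbb E\cosh aX\le e^{a^2/2}$ for $X\sim P\in\mathcal P$.

**Asymptotic upper bound.** Fix $L>0$ and $\iota\in(0,1)$. Let $M_2=\lceil\iota M\rceil$ and $M_1=M-M_2$.

For $|x|\le L$, use the construction with $M_1$ levels and $y=\sqrt3\,\Phi^{-1}$ on $(0,1)$, where $\Phi$ is the standard normal distribution function. The windows exist for large $M$. Uniformly on $|x|\le L$,
$$\operatorname{Var}Q(x)=(1+o(1))\frac{y'(y^{-1}(x))^2}{12M_1^2}=(1+o(1))\frac{\pi e^{x^2/3}}{2M_1^2}.$$
With $W\sim N(0,1)$ independent of $X$, we have $\mathbb Ee^{X^2/3}=\mathbb Ee^{\sqrt{2/3}\,XW}\le\mathbb Ee^{W^2/3}=\sqrt3$.

For $|x|>L$, use the tangent quantizer with $M_2$ levels and $a=\psi=\pi/M_2$. By (5), $Q(x)$ lies in an interval of length at most $CM_2^{-1}\cosh x$. The combined quantizer is unbiased with at most $M$ levels, so
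$$\limsup_{M\to\infty}M^2(\kappa_M^2-1)\le\frac{\sqrt3\pi}{2(1-\iota)^2}+\frac C{\iota^2}\sup_{P\in\mathcal P}\mathbb E[\cosh^2X;\ |X|>L].$$
Let $L\to\infty$ and then $\iota\to0$. ∎

## Appendix B. Proof of Lemma 1

**Step 1: reduction to a grid.** Fix a small $\iota>0$ and a large integer $L$. Let $S=\{j/L:j\in\mathbb Z,\ |j|\le L^2\}$, and let $\mathcal P_S$ be the compact convex set of centered $(1+\iota)^2$-subgaussian laws on $S$. Let $R(x)$ be obtained by clipping $x$ to $[-L,L]$ and rounding it without bias to a neighboring point of $S$.

For $X\sim P\in\mathcal P$, put $b=\mathbb ER(X)$. Let $X'$ equal $R(X)$, except that independently with probability $|b|/(1+|b|)$ it equals $-\operatorname{sign}b$. Then $X'$ is centered and $|X'|\le|X|+1$. As $L\to\infty$, both $b$ and $\|X'-X\|_2$ tend to zero uniformly over $\mathcal P$.

We claim that the law of $X'$ lies in $\mathcal P_S$ for large $L$. Since $\lambda X'\le\max(\lambda X,0)+|\lambda|$, we have $\mathbb Ee^{\lambda X'}\le2e^{\lambda^2/2+|\lambda|}$. This suffices when $|\lambda|$ exceeds some $\lambda_1(\iota)$. For $|\lambda|\le\lambda_1$, the derivative of $e^{\lambda x}-\lambda x$ is at most $\lambda^2|x|e^{\lambda_1|x|}$ in absolute value. Both variables are centered, so for large $L$,
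$$\mathbb Ee^{\lambda X'}\le\mathbb Ee^{\lambda X}+C_\iota\lambda^2\|X'-X\|_2\le e^{\lambda^2/2}+\iota\lambda^2\le e^{(1+\iota)^2\lambda^2/2}.$$
This proves the claim. For large $L$ we also have $\mathbb Ef(R(X))\le(1+\iota)\mathbb Ef(X')$ for all $f\ge0$.

**Step 2: the finite game.** As $Q_0$ ranges over square-integrable unbiased $M$-level quantizers on $S$, the vectors $(\mathbb EQ_0(x)^2)_{x\in S}$ form a convex set. By the minimax theorem,
$$w:=\inf_{Q_0}\sup_{P'\in\mathcal P_S}\mathbb E_{P'}Q_0(X)^2=\sup_{P'\in\mathcal P_S}\inf_{Q_0}\mathbb E_{P'}Q_0(X)^2. \tag{6}$$
Rescaling the quantizers in (1) shows that $w\le(1+\iota)^2\kappa_M^2$. Their second moments are finite at each point because each point is an atom of some law in $\mathcal P$.

**Step 3: part (a).** Choose $Q_0$ with worst-case value at most $w+\iota$. By Carathéodory's theorem, applied to its first and second moments on $S$, we may assume that $Q_0$ has finitely many realizations. It is then bounded.

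Let $\varsigma$ be a uniform sign, and let $T\ge0$ be independent with density $(1+t)^{-2}$. Put
$$Q_1(x)=2\varsigma(1+T)^2\,\mathbf 1\{\varsigma x>L+T\}.$$
This has two levels and mean $x-\mathbb ER(x)$, and $|Q_1(x)|\le2(1+|x|)^2\mathbf 1\{|x|>L\}$.

Let $Q$ be $Q_0(R(\cdot))/(1-\iota)$ with probability $1-\iota$, and $Q_1/\iota$ otherwise. It is unbiased, has at most $M$ levels, and satisfies $|Q(x)|\le C(1+x^2)$. For large $L$, Step 1 gives
$$\kappa_M^2\le\sup_{P\in\mathcal P}\mathbb EQ(X)^2\le\frac{(1+\iota)(w+\iota)}{1-\iota}+\iota .$$
Thus both $w$ and this supremum tend to $\kappa_M^2$ as $\iota\to0$. The function $x\mapsto\mathbb EQ(x)^2$ is continuous and grows polynomially. Therefore $\mathbb EQ(X+x)^2\to\mathbb EQ(X)^2$ as $x\to0$, uniformly over $\mathcal P$. This proves (a).

**Step 4: part (b).** For laws on a fixed finite set, the least subgaussian parameter
$$\sup_{\lambda\ne0}\,2\lambda^{-2}\log\mathbb Ee^{\lambda(X-\mathbb EX)}$$
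is continuous in the law. Indeed, the expression extends jointly continuously to $\lambda=0$, and it tends to zero uniformly as $|\lambda|\to\infty$.

Take a near-maximizer on the right of (6). Mix in a little of the uniform law on $S$, and divide the variable by $1+2\iota$. For small $\iota$ this gives a centered law $P$, with parameter strictly below 1, such that every unbiased $M$-level quantizer on its support has $\mathbb E_PQ(X)^2\ge(\kappa_M-\eta)^2$.

In the finite-dimensional space $L^2(P)$, let $\mathcal K$ be the convex hull of the functions that have at most $M$ values and norm at most 1. It is compact and contains a neighborhood of 0. Let $\kappa_0$ be the least positive number such that the identity function lies in $\kappa_0\mathcal K$. Its representation as a convex combination is an unbiased quantizer with second moment at most $\kappa_0^2$. Hence $\kappa_0\ge\kappa_M-\eta$.

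A supporting hyperplane gives $h$ with $\mathbb E_P[Xh]=\kappa_0$ and $\mathbb E_P[fh]\le1$ for all $f\in\mathcal K$. Taking $f$ proportional to $\mathbb E_P[h|\Pi]$ gives the partition bound. Subtracting the mean of $h$ preserves both properties. Finally, $P_\tau$ is 1-subgaussian for small $|\tau|$ by the continuity noted above. ∎

## Appendix C. Proof of Lemma 2

We use the matrix Chernoff bounds [24]. Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, and let $x\in[0,1]$.

- If $\mathbb E\Sigma\preceq\nu I$, then $\Sigma\preceq(1+x)\nu I$ except with probability $de^{-x^2\nu/(3R)}$.
- If $\mathbb E\Sigma\succeq\nu I$, then $\Sigma\succeq(1-x)\nu I$ except with probability $de^{-x^2\nu/(2R)}$.

Let $\varphi$ be the standard normal density on $\mathbb R^d$. For $a_1,\dots,a_N\in\mathbb R^d$, define the signed density
$$g=\prod_{j=1}^N(1-a_j\cdot\nabla)\,\varphi .$$
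Integration by parts gives, for $\zeta\in\mathbb C^d$ and the bilinear dot product,
$$\int e^{\zeta\cdot z}g(z)\,dz=e^{\zeta\cdot\zeta/2}\prod_j(1+a_j\cdot\zeta). \tag{7}$$
In particular $\int g=1$. The next lemma is used in both the upper and the lower bound.

**Lemma 3.** *Let $\gamma\in(0,1)$. Suppose $\sum_ja_ja_j^\top\preceq(1-\gamma)I$ and $\|a_j\|\le\alpha$, and put $S=\sum_ja_j$.*

*(a) For all $z$, $|g(z)|\le(2\pi\gamma)^{-d/2}e^{-\|z-S\|^2/4}$.*

*(b) There is $c_\gamma>0$ such that, if $r\ge\sqrt d$ and $\alpha r^3\le c_\gamma$, then $g(z)>0$ whenever $\|z-S\|\le r$.*

*Proof.* Put $w=z-S$ and $\Gamma=I-\sum_ja_ja_j^\top\succeq\gamma I$. For any real vector $\lambda$, Fourier inversion in (7) gives
$$g(z)=(2\pi)^{-d}\int F(\lambda+i\omega)\,d\omega,\qquad F(\zeta)=e^{\zeta\cdot\zeta/2-\zeta\cdot z}\prod_j(1+a_j\cdot\zeta).$$
Every complex $x$ satisfies $|1+x|\le e^{\operatorname{Re}x+|x|^2/2}$. Hence
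$$|F(\lambda+i\omega)|\le\exp\big(\|\lambda\|^2-\lambda\cdot w-\omega^\top\Gamma\omega/2\big). \tag{8}$$
Taking $\lambda=w/2$ and integrating proves (a).

For (b), take $\lambda=\Gamma^{-1}w$, so that $\|\lambda\|\le r/\gamma$. Let $p$ be the probability that a $N(0,\Gamma^{-1})$ vector has norm above $Ar$. Then $p\le2^{d/2}e^{-\gamma A^2r^2/4}$. Since $r^2\ge d$, we can choose $A=A(\gamma)$ so that $p\le e^{-r^2/\gamma^2}/4$.

Let $\zeta=\lambda+i\omega$ with $\|\omega\|\le Ar$. If $c_\gamma$ is small, then $|a_j\cdot\zeta|\le1/2$ and $\sum_j|a_j\cdot\zeta|^3\le\alpha\|\zeta\|^3\le1/2$. Using $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, we obtain
$$F(\zeta)=\exp\big(-\lambda^\top\Gamma\lambda/2-\omega^\top\Gamma\omega/2+E\big),\qquad|E|\le1/2 .$$
Here $\operatorname{Re}e^E\ge e^{-1/2}\cos(1/2)>1/2$. For $\|\omega\|>Ar$, (8) bounds $|F(\zeta)|$ by the same expression with $r^2/\gamma^2$ in place of $E$. Thus $g(z)$ is at least a positive multiple of $(1-p)/2-pe^{r^2/\gamma^2}\ge1/8$. ∎

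Under the hypotheses of (b), the negative part of $g$ therefore satisfies
$$\int g_-\le(4/\gamma)^{d/2}e^{-r^2/8}. \tag{9}$$
For any $g$, the probability density $\bar g=g_+/\int g_+$ satisfies $\|\bar g-g\|_1\le2\int g_-$.

**The converter.** Set
$$\gamma=\eta/14,\qquad m'=m-\lceil\gamma m\rceil,\qquad T=(1-2\gamma)m,\qquad\tau^2=(1+\eta)/m .$$
Let $\bar U$ be the average of $U_{m'+1},\dots,U_m$, and put $a_j=(U_j-\bar U)/(T\tau)$ for $j\le m'$. Draw $N\sim\text{Poisson}(T)$. If $N\ge m'$, output $\bar U$. Otherwise form $g$ from $a_1,\dots,a_N$, draw $Z\sim\bar g$, and output $\bar U+\tau Z$.

**Step 1: truncation, for the analysis only.** Let $q=\delta/(16m)$ and $L=K\log(2/q)$. Let $E_j$ be the union of $\{\|U_j-\vartheta\|>L\}$ and an independent event of probability $q$. Then $q\le\mathbb P(E_j)\le2q$. On $E_j$, replace $U_j$ by $\mathbb E[U_j|E_j]$, which is within $L$ of $\vartheta$ by Jensen's inequality.

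This preserves independence and the means, does not increase the covariances, and changes the input with probability at most $\delta/8$. We may therefore assume $\|U_j-\vartheta\|\le L$.

**Step 2: centering.** By Hoeffding's inequality in each coordinate, $\|\bar U-\vartheta\|^2\le\gamma$ except with probability $2d\exp(-\gamma^2m/(2dL^2))\le\delta/8$. Condition on such a value of $\bar U$.

The $a_j$ are now independent with common mean $u=(\vartheta-\bar U)/(T\tau)$. They satisfy $\|a_j\|\le\alpha:=CL/\sqrt m$, and
$$\sum_{j\le m'}\mathbb Ea_ja_j^\top\preceq\frac{(1-\gamma)(1+\gamma)}{(1-2\gamma)^2(1+\eta)}I\preceq(1-3\gamma)I .$$
Take $r^2=C(d+\log(1/\delta))$, with $C$ large enough that (9) is at most $\delta/8$. The assumption on $m$ ensures $\alpha r^3\le c_\gamma$ and $\alpha^2\le\gamma$.

**Step 3: an exact identity.** Write $N=N(T)$ for a unit-rate Poisson process. Let $t_0$ be the first time at which $N(t)=m'$ or $\sum_{j\le N(t)}a_ja_j^\top\not\preceq(1-2\gamma)I$. The Poisson and matrix Chernoff bounds give
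$$\mathbb P(t_0\le T)\le e^{-cm}+de^{-c/\alpha^2}\le\delta/8 .$$

Put $t_*=\min(t_0,T)$. Let $g_*$ be the signed density formed from $a_1,\dots,a_{N(t_*)}$ and translated by $(T-t_*)u$. These vectors always satisfy the hypotheses of Lemma 3, since the last one adds at most $\alpha^2I$. Hence $\int(g_*)_-\le\delta/8$.

For fixed $\omega$, the process
$$\mathcal M_t=e^{-it\,u\cdot\omega}\prod_{j\le N(t)}(1+i\,a_j\cdot\omega)$$
is a martingale, where we set $a_j=u$ for $j>m'$. This follows from $\mathbb E(1+iu\cdot\omega)^{N(t)}=e^{itu\cdot\omega}$. It is bounded up to time $t_*$, so $\mathbb E\mathcal M_{t_*}=1$. By (7), the Fourier transform of $g_*$ is $e^{-\|\omega\|^2/2+iTu\cdot\omega}\mathcal M_{t_*}$. Consequently
$$\mathbb Eg_*=\varphi(\cdot-Tu).$$

A draw from $\bar g_*$ therefore has law within $\delta/8$ of $N(Tu,I)$. On $\{t_0>T\}$ the converter draws from this same density. Finally, $\bar U+\tau Tu=\vartheta$, and the four errors sum to less than $\delta$. ∎

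## Appendix D. Proof of Theorem 1, Part 1

**Finding a center.** A *test at $x$* asks $\lceil C\log n\rceil$ agents whether their reward from arm $i$ exceeds $x$, and answers "above" or "below" by majority. By the Chebyshev and Hoeffding inequalities, except with probability $n^{-3}$, "above" implies $\mu_i>x-2$ and "below" implies $\mu_i<x+2$.

Test $1,2,4,\dots$ until the answer is "below", and $-1,-2,-4,\dots$ until it is "above". Then bisect, keeping "above" at the left endpoint and "below" at the right, until the interval has length at most 2. If no test fails, this takes $O(\log(2+|\mu_i|))$ tests, and the midpoint is within 3 of $\mu_i$.

Play the arm $\lceil C\log n\rceil$ more times with the midpoint as center, and let $c_i$ be the average of the values $Y$. Bernstein's inequality gives $|c_i-\mu_i|\le e_0$ except with probability $n^{-3}$.

**Coupling.** Given an accurate center, Lemma 2 applies to each block with $d=1$, constant $K$ and $\delta=n^{-3}$. If $\bar Z$ were exactly $N(\mu_i,s^2/m)$, the enqueued values would be independent $N(\mu_i,s^2)$ variables. So, conditionally on the past, each block can be coupled with $m$ fresh such variables, with failure probability at most $n^{-3}$.

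At most $n$ tests, averages and blocks begin within the horizon. Outside an event of probability $n^{-2}$, none of them fails. The run of $\Lambda$ is then a prefix of an $n$-round run on a table of independent Gaussian rewards.

**Regret.** Let $T_i$ be the number of pulls of arm $i$ in that Gaussian run. When nothing fails, the actual number of pulls is at most
$$T_i+m+C\log n\,\log(2+|\mu_i|),$$
because at most one block per arm is not fully consumed. Multiply by $\Delta_i$, sum over $i$, and use $\sum_i\Delta_i\mathbb ET_i=R^G_n(\Lambda,s)$. The failure event adds at most $\max_i\Delta_i/n$. ∎

## Appendix E. Proof of Theorem 1, Part 2

Each round costs at most $2D$, so we may assume $d\le n$. With $C$ large and then $c$ small, set
$$m=\lceil Cd^4\log^5n\rceil,\quad\ell=\frac c{m\log n},\quad B=\Big\lceil\frac{8d\log n}\ell\Big\rceil,\quad\beta=\frac\eta{4B},\quad\lambda_0=n^{-6}.$$
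Choose a constant $K_0\ge1$ so that $\operatorname{Var}(Y/K_0)\le v$ in exploration rounds.

Call a center in a served round *accurate* if it is within $e_0$ of the mean. As long as these centers are accurate, every record $(x,y)$ has $\mathbb Ey=\langle\theta,x\rangle$, $\operatorname{Var}y\le v$, and noise of bounded subexponential norm.

**Step 1: choosing $J$.** Start with $J$ equal to the whole pool. While some record of $J$ has $x^\top V_J^{-1}x>\ell$, drop the earliest such record from $J$ and leave it in the pool. Each removal lowers $\log\det V_J$ by more than $\ell$, and
$$0\le\log\det(V_J/\lambda_0)\le d\log(1+n^7)\le8d\log n .$$
So at most $B$ records are left in the pool.

Next, partition $J$ into groups $J_1,\dots,J_m$ such that
$$V_l:=\frac{\lambda_0}mI+\sum_{J_l}xx^\top\succeq\frac{V_J}{(1+\eta)m}\quad\text{for all }l. \tag{10}$$
To see that this is possible, assign the records to uniformly random groups. Apply the matrix Chernoff bound to $V_J^{-1/2}V_lV_J^{-1/2}$, splitting its deterministic term into pieces of norm at most $\ell$. The probability that (10) fails is at most $md\exp(-\eta^2/(8m\ell))<1$. Select a valid partition by a fixed rule that looks only at the vectors $x$.

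**Step 2: the deposit.** Draw independent $f_l\sim N(0,v\lambda_0I/m)$ and form
$$U_l=\frac{V_J^{1/2}V_l^{-1}\big(f_l+\sum_{J_l}xy\big)}{\sqrt{(1+\eta)vm}}.$$
Let $U$ be the output of the converter on $U_1,\dots,U_m$. The deposit is $(1+\eta)^{3/2}\sqrt{vm}\,V_J^{1/2}U$.

The algorithm never reads a value $y$ before converting its record. We may therefore postpone drawing each $y$ until that moment. Conditionally on everything drawn earlier, the values in $J$ are then independent.

For the analysis, give each $f_l$ the mean $\lambda_0\theta/m$. This changes their joint law by at most $D\sqrt{\lambda_0}$ in total variation. The $U_l$ are now independent with common mean $V_J^{1/2}\theta/\sqrt{(1+\eta)vm}$, and their covariances are at most $I$ by (10).

Also by (10), each centered coordinate of $U_l$ is a combination of independent subexponential variables with a coefficient vector of bounded Euclidean norm. By Bernstein's inequality its $L^p$ norm is $O(p)$ for $p\ge2$. Hence $\|U_l-\mathbb EU_l\|$ has $L^p$ norm $O(p\sqrt d)$, and Lemma 2 applies with $K=C\sqrt d$ and $\delta=n^{-3}$.

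Since $s^2=(1+\eta)^3v$, the deposit is conditionally within $Cn^{-3}$ of a statistic of weight $(1+\eta)V_J$, provided the centers so far were accurate. The initial $\xi$ is likewise within $Cn^{-3}$ of a statistic of weight $(1+\eta)\lambda_0I$.

**Step 3: the ideal process.** In the *ideal process*, the initial $\xi$ and all deposits have exactly these conditional Gaussian laws. We use the following bound [21, Theorem 1]. Let $x_j$ be predictable vectors, let $w_j$ be conditionally standard normal, and put $\bar V=\lambda_0I+\sum x_jx_j^\top$. With probability at least $1-n^{-2}$, at all times,
$$\Big\|\sum x_jw_j\Big\|_{\bar V^{-1}}^2\le\log\det(\bar V/\lambda_0)+4\log n .$$

Take the $x_j$ to be the columns of $\sqrt{\lambda_0}I$ and of the successive matrices $V_J^{1/2}$. Then $\bar V=V+\lambda_0I\preceq2V$. So $\hat\theta=V^{-1}\xi_{\rm tot}/(1+\eta)$ satisfies $\|\hat\theta-\theta\|_V^2\le Cd\log n$. In every served round,
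$$\langle\hat\theta-\theta,a\rangle^2\le C\beta d\log n\le C\ell\le e_0^2 .$$
All centers in served rounds of the ideal process are thus accurate with probability at least $1-n^{-2}$. Coupling the deposits one at a time, the actual and ideal processes agree except with probability $Cn^{-2}$.

**Step 4: $\Lambda$ sees Gaussian rewards.** At all times, $H=(1+\eta)V-\sum aa^\top$, where the sum is over served rounds. The converted records contribute at most $V$ to this sum. The others, including the current one, number at most $2B$, and each has $aa^\top\preceq\beta V$. Therefore $H-aa^\top\succeq\eta V/2\succ0$ whenever (2) is used, so (2) is well defined.

Suppose $\xi\sim N(H\theta,s^2H)$. Then $Z\sim N(\langle\theta,a\rangle,s^2)$ and $\operatorname{Cov}(\xi,Z)=s^2a$. It follows that $\xi-aZ$ is independent of $Z$ and is a statistic of weight $H-aa^\top$.

All actions and weights are determined by the randomness of $\Lambda$ and the rewards given to it. By induction, conditionally on these, $\xi$ is a statistic of weight $H$ in the ideal process. So $\Lambda$ faces an exact Gaussian bandit whose action sets are selected from its past actions. Its regret over the served rounds is at most $R_n^G(\Lambda,s)$.

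**Step 5: counting exploration rounds.** Divide the rounds into epochs according to the value of $\lfloor\log_2\det V\rfloor$ at the start of the round. There are $O(d\log n)$ epochs.

Let $V'$ and $V''$ be the values of $V$ at the start of the first and last rounds of an epoch. Every exploration record of the epoch has $x^\top V'^{-1}x>\beta/K_0^2$. If $N$ of them are converted before the last round, then
$$2>\frac{\det V''}{\det V'}\ge1+\operatorname{tr}\big(V'^{-1}(V''-V')\big)\ge1+N\beta/K_0^2 .$$
At most $2B$ of them are not converted by then. So each epoch has $O(B)$ exploration rounds, for a total of $O(Bd\log n)=O(d^6\log^8n)$. Each costs at most $2D$, and the coupling failure adds $O(1/n)$. ∎

## Appendix F. Proof of Theorem 2

The upper bound in (4) follows from Theorem 1 and the rescaling in Remark 1, which keeps the means in $[0,1]$.

For the lower bound, fix an $M$-symbol protocol with worst-case regret $R$. We use it to build an algorithm for rewards $N(\mu_i,1)$ with $\mu\in[0,1]^k$. Fix small $\eta,\gamma>0$, and take $P,h,\kappa_0$ from Lemma 1(b). Put
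$$\rho=C_1\sqrt{\log n},\qquad m=\lceil C_2\log^3n\rceil,\qquad m_0=\lfloor(1-3\gamma)m\rfloor,\qquad\alpha=\|h\|_\infty/\sqrt m .$$
Choose $C_1$ large and then $C_2$ large. In particular, we ensure that $\alpha\le\gamma/2$ and $\alpha(3\rho+1)^3\le c_\gamma$. We also ensure that, for $|\tau|\le m^{-1/2}$, $P_\tau$ is a 1-subgaussian law with mean in $[-1/2,1/2]$.

**Step 1: removing large gaps.** Pull every arm $\lceil Cm\log n\rceil$ times. With probability at least $1-1/n$, all empirical means are within $1/(3\sqrt m)$ of the true means. Condition on such an outcome.

Let $\hat\mu$ be the largest empirical mean, and keep the arms whose empirical means are within $2/(3\sqrt m)$ of it. A best arm is kept. Let $\pi(i)=i$ for kept arms, and let $\pi$ send all other arms to the empirical leader. Then $\tau_i=\mu_{\pi(i)}-\hat\mu$ satisfies $|\tau_i|\le m^{-1/2}$.

We will simulate the protocol on the *target instance*, whose $i$-th reward is $1/2+X$ with $X\sim P_{\tau_i}$. This is an admissible instance. Its $i$-th gap is $\kappa_0$ times the Gaussian gap of arm $\pi(i)$. The simulator does not know the $\tau_i$.

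**Step 2: generating messages.** Draw and fix all randomness of the protocol, including that of the agents. The earlier symbols then determine the next arm $i$ and a partition of the support of $P$ into at most $M$ nonempty cells. For each cell $y$, put
$$p(y)=P(y),\qquad a(y)=\mathbb E_P[h\mid y]/\sqrt m .$$
Then $\sum_yp(y)a(y)=0$, $\sum_yp(y)a(y)^2\le1/m$, and $|a(y)|\le\alpha$. In the target instance, $y$ has probability $p(y)(1+u_ia(y))$, where $u_i=\sqrt m\,\tau_i\in[-1,1]$.

Divide the simulated pulls of each arm into consecutive blocks of length $m_0$. When a block of arm $i$ begins, pull the Gaussian arm $\pi(i)$ a total of $m$ times. Let $z$ be $\sqrt m$ times the difference between their average and $\hat\mu$, so that $z\sim N(u_i,1)$. Give the block the function $g=\varphi$.

At each simulated pull in this block, put $g^y=g-a(y)g'$. Return the symbol $y$ with probability
$$p(y)\,g^y(z)/g(z), \tag{11}$$
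and replace $g$ by $g^y$. These numbers sum to one. If one of them is not positive, return arbitrary valid symbols from then on.

**Step 3: regular transcripts.** Call a transcript of $n$ symbols *regular* if, within every block, all partial sums satisfy $|\sum a_j|\le\rho$ and $\sum a_j^2\le1-2\gamma$.

Consider a block in the target instance. The conditional means of the $a_j$ have absolute values summing to at most 1. The conditional means of the $a_j^2$ sum to at most $(1-3\gamma)(1+\alpha)\le1-5\gamma/2$. By the maximal Azuma inequality, the block violates regularity with probability at most $2e^{-c\rho^2}+2e^{-cm}$. A union bound over at most $kn$ blocks shows that the transcript is regular with probability at least $1-n^{-2}$.

**Step 4: comparing the laws.** Fix a regular transcript, and suppose that $|z|\le2\rho$ in each of its blocks. Lemma 3(b), with $d=1$ and $r=3\rho+1$, applies to every $g$ and $g^y$ encountered. So all numbers in (11) are positive. Their product telescopes, and the simulator produces this transcript with conditional probability
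$$\prod_tp_t(y_t)\prod_{\text{blocks}}\frac{g(z)}{\varphi(z)},$$
where $g$ now denotes the final function of the block.

Integrate over the independent variables $z$, restricted to $|z|\le2\rho$. A block with parameter $u$ contributes
$$\int_{|z|\le2\rho}e^{uz-u^2/2}g(z)\,dz .$$
By (7), the integral over the whole line is $\prod_j(1+ua_j)$, which is at least $e^{-\rho-1}$ by regularity. By Lemma 3(a), the omitted part has absolute value at most
$$C\int_{|z|>2\rho}e^{|z|-z^2/16}dz\le Ce^{-\rho^2/8}.$$
For large $C_1$, the block therefore contributes at least $(1-n^{-3})\prod_j(1+ua_j)$.

A transcript has at most $n$ blocks. So each regular transcript has simulated probability at least $1-n^{-2}$ times its probability in the target instance. The two transcript laws are thus within $2n^{-2}$ in total variation.

**Step 5: regret.** If the simulated protocol pulls arm $i$ a total of $T_i$ times, this causes at most $(m/m_0)T_i+m$ Gaussian pulls of $\pi(i)$. The full simulation uses at least $n$ Gaussian pulls. We stop the algorithm after $n$ pulls in all, which can only lower its regret. Adding the costs of Step 1 and of the failure events gives
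$$\mathsf R_G\le\frac m{m_0}\cdot\frac R{\kappa_0}+Ckm\log n .$$
For small $\eta$ and $\gamma$ and large $C_2$, we have $\kappa_0m_0/m\ge\kappa_M-\epsilon$. Taking the infimum over protocols proves (4).

**Step 6: the limit.** We have $\mathsf R_G\ge\sqrt{(k-1)n}/27$ [2, Theorem 15.2]. When $k=o(n/\log^{10}n)$, the additive terms in (4) are therefore $o(\mathsf R_G)$, and $\mathsf R_M/\mathsf R_G\to\kappa_M$ for every fixed $M$.

Finally, $\mathsf R_G\le\mathsf R_\infty\le\mathsf R_{M'}$ for every $M'$, and $\kappa_{M'}\to1$ by Proposition 2. Hence $\mathsf R_\infty/\mathsf R_G\to1$, and $\mathsf R_M/\mathsf R_\infty\to\kappa_M$. ∎
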